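\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PL}{\mathrm{PL}}

\title{A Short Proof of Universal Approximation\\ for Unsupervised Tree Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Awaya and Ma that
ensembles of tree measures with $d+1$ leaves approximate every bounded density
on $(0,1]^d$ in Kullback--Leibler divergence. We approximate the density by one
large tree and then factor the tree-CDF of that tree into tree-CDFs of small
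trees. The factorization comes from a commutator identity, and no intermediate
distribution has to be computed. The same argument shows that three leaves
suffice in every dimension and that boundedness can be relaxed to finite
entropy. Neither condition can be weakened further when $d\ge2$.
\end{abstract}

\section{Introduction}

Boosting rests on the principle that many small trees can do the work of a
large one. For supervised learning, \citet{breiman} made this precise by showing
that linear combinations of trees with $d+1$ leaves are dense in $L_2$ on a
$d$-dimensional sample space. \citet{awayama} developed tree boosting for
probability distributions, in which tree measures are ``added'' by composing
transforms called tree-CDFs. Their main theorem is the counterpart of Breiman's:
ensembles of trees with $d+1$ leaves approximate any bounded density in
Kullback--Leibler (KL) divergence.

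The purpose of this paper is to prove that theorem more simply. The original
proof transforms a histogram into the uniform distribution one slab at a time.
Each step also deforms the slabs not yet treated, so the residual density must
be recomputed and its partition refined to a new grid. This takes an induction
over slabs inside an induction over the dimension, with an additional hypothesis
that rectangles are mapped to rectangles.

All of this bookkeeping can be avoided by working with the transforms instead of
the distributions. A positive histogram is itself a tree measure, so a transform
that makes it uniform is already at hand, namely its own tree-CDF. By definition
this is a composition of ``local moves'', one for each split. It therefore
suffices to build \emph{one local move} out of small trees, and an identity
between maps does so. We make two contributions.
\begin{enumerate}
\item {\it A shorter proof.} The multivariate construction is replaced by the
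commutator identity in Equation~\ref{eq:commutator}, applied once per
coordinate. Apart from elementary properties of Lebesgue measure, the only
results we quote are Fatou's lemma and the Lebesgue differentiation theorem.
\item {\it A sharp statement.} The proof needs only three leaves per tree,
whatever the dimension, and it covers every density of finite entropy.
\end{enumerate}

Several ideas we use have earlier sources. Tree-CDFs are equivalent to the tree
density destructors of \citet{inouye}, and both that paper and \citet{awayama}
point out the group structure. Our two preliminary lemmas are due in substance
to Awaya and Ma, and we prove both again. The commutator is a continuous analogue
of a device from reversible computation, in which a gate with many controls is
built from smaller gates by altering a register and then restoring it; see
\citet{benor} and \citet[Lemma~7.3]{barenco}. Factorization into simple
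transforms also underlies the universality results of \citet{teshima} for
coupling flows and of \citet{elkady} for discrete tree flows. Compositions of
tree-based CDFs have since been applied to conditional densities
\citep{wang,angelim}, but we know of no other proof of the theorem of Awaya and
Ma, and of no earlier version with a number of leaves independent of $d$.

Appendix~\ref{app:proofs} contains the entire proof of the theorem.
Appendix~\ref{app:sharp} concerns its sharpness and is not used in that proof.

\section{Method}

We first recall the model. We then factor univariate transforms, pass to
multivariate ones, and state the approximation theorem.

\subsection{Tree-CDFs and Addition of Tree Measures}

The following definitions are those of \citet{awayama}. Let $\mu$ be Lebesgue
measure on $\Omega=(0,1]^d$. A \emph{tree} $T$ is grown from the root $\Omega$
by finitely many splits. Each split divides a current leaf
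$A=\prod_i(a_i,b_i]$ into the children
\[
A_l=\{x\in A: x_j\le c\},\qquad A_r=\{x\in A: x_j>c\},
\]
for some dimension $j$ and some $c\in(a_j,b_j)$. The class $\cP_T$ of
\emph{tree measures} on $T$ consists of the probability measures whose density
is a positive constant on each leaf.

For $G\in\cP_T$, the \emph{local move} $\G_A$ at a split node $A$ changes only
the coordinate $x_j$, replacing it by
\begin{equation}\label{eq:move}
a_j+\frac{G(A_l\mid A)}{\mu(A_l\mid A)}\,(x_j-a_j)\ \text{ on }A_l,
\qquad
b_j-\frac{G(A_r\mid A)}{\mu(A_r\mid A)}\,(b_j-x_j)\ \text{ on }A_r.
\end{equation}
The two expressions agree at $x_j=c$, so $\G_A$ is a bijection of $A$. We extend
it by the identity outside $A$. The \emph{tree-CDF} $\G$ is defined on the leaf
at the end of a branch $\Omega=A_1\supset\cdots\supset A_R$ by
\begin{equation}\label{eq:cdf}
\G(x)=\G_{A_1}\circ\cdots\circ\G_{A_{R-1}}(x),\qquad x\in A_R.
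\end{equation}
Each move preserves its node, and nodes on the same level are disjoint. Hence
$\G$ is the composition of all the local moves of $T$, with deeper levels
applied first. In particular it is a piecewise affine bijection of $\Omega$.

The \emph{ensemble} of tree measures $G_1,\dots,G_K$ with tree-CDFs
$\G_1,\dots,\G_K$ is the probability measure
\begin{equation}\label{eq:ensemble}
(G_1\oplus\cdots\oplus G_K)(B)=\mu\bigl(\G_K\circ\cdots\circ\G_1(B)\bigr).
\end{equation}

\begin{lem}\label{lem:jacobian}
If $G\in\cP_T$, then $\mu(\G(B))=G(B)$ for every Borel set $B\subset\Omega$.
\end{lem}

\noindent Remark: Consequently a factorization $\G=\G_K\circ\cdots\circ\G_1$ of
the transform gives the representation $G=G_1\oplus\cdots\oplus G_K$ of the
measure.

\subsection{Factorization of Univariate Transforms}

Let $\PL$ be the set of increasing bijections of $(0,1]$ that are piecewise
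affine with finitely many breakpoints. For $c,p\in(0,1)$, the \emph{hinge}
$h_{c,p}\in\PL$ is the map that sends $c$ to $p$ and is affine on each side of
$c$. Its inverse is the hinge $h_{p,c}$, and $h_{c,c}$ is the identity.

\begin{lem}\label{lem:hinge}
Every $\phi\in\PL$ is a finite composition of hinges.
\end{lem}

\subsection{Generalization to Multivariate Transforms}\label{sec:multi}

Let $\phi\in\PL$, and let $S\subset\Omega$ be a set defined by conditions on the
coordinates other than $x_j$. We write $\M_j(\phi,S)$ for the map
\[
x\mapsto
\begin{cases}
(x_1,\dots,x_{j-1},\phi(x_j),x_{j+1},\dots,x_d) & \text{if } x\in S,\\
x & \text{if } x\notin S.
\end{cases}
\]
It preserves $S$, and therefore
\begin{equation}\label{eq:hom}
\M_j(\phi,S)\circ\M_j(\psi,S)=\M_j(\phi\circ\psi,S).
\end{equation}

We call $\M_j(h_{c,p},H)$ \emph{elementary} if $H=\Omega$, or if
$H=\{x_i\le a\}$ with $i\ne j$ and $0<a<1$. Every elementary map is the tree-CDF
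of a tree with at most $\min\{3,d+1\}$ leaves. To see this, call a split
\emph{neutral} if $G(A_l\mid A)=\mu(A_l\mid A)$, so that its local move is the
identity. If $H\ne\Omega$, which requires $d\ge2$, create the node $H$ by a
neutral split of the root. Then split $H$ at $x_j=c$ and give its left child
conditional probability $p$.

Let $\Gamma$ be the set of finite compositions of elementary maps. The inverse
of an elementary map is elementary, so $\Gamma$ is a group. Although each of its
generators tests at most one coordinate, it contains maps that test many.

\begin{prop}\label{prop:box}
Let $0\le m<j\le d$, and let
\[
S=\{x\in\Omega: a_i<x_i\le b_i\ \text{ for } i=1,\dots,m\},
\qquad\text{where } 0<a_i<b_i<1.
\]
Then $\M_j(\phi,S)\in\Gamma$ for every $\phi\in\PL$.
\end{prop}

\subsection{Expressive Power of Ensembles of Small Trees}

\begin{thm}\label{thm:main}
Fix an integer $L\ge\min\{3,d+1\}$. Let $F^*$ be a probability measure on
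$\Omega$ with a density $f$ such that $\int f\log f\,d\mu<\infty$. For every
$\epsilon>0$ there are finitely many trees $T_1,\dots,T_K$, each with exactly
$L$ leaves, and measures $G_k\in\cP_{T_k}$ such that
\[
\KL(F^*\,\|\,G_1\oplus\cdots\oplus G_K)<\epsilon .
\]
\end{thm}

\noindent Remark 1: Theorem~3 of \citet{awayama} is the case of bounded $f$ and
$L\ge d+1$. As in their Assumption~1, the split points and the conditional
probabilities of the splits may be chosen freely.

\medskip
\noindent Remark 2: The three-leaf statement has no supervised counterpart. A
regression tree with at most $d$ leaves ignores some coordinate, so every sum of
such trees is orthogonal in $L_2(\mu)$ to $\prod_i(x_i-1/2)$. Tree-CDFs escape
this obstruction because they do not commute.

\subsection{Sharpness of the Conditions}

The first two parts of the next proposition show that the hypotheses of
Theorem~\ref{thm:main} cannot be relaxed. The third explains why the number
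$d+1$ arises in the original proof, which represents every positive histogram
exactly. Its ``if'' direction is due to \citet{awayama}.

\begin{prop}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] If $\KL(F^*\|F)<\infty$ for some ensemble $F$, then $F^*$ has a
density $f$ with $\int f\log f\,d\mu<\infty$.
\item[(ii)] For $d\ge2$ there is an $F^*$ with bounded density such that
$\KL(F^*\|F)\ge\log2$ for every ensemble $F$ of trees with at most two leaves.
\item[(iii)] The ensembles of trees with at most $L$ leaves include all tree
measures if and only if $L\ge d+1$.
\end{enumerate}
\end{prop}

\section{Concluding Remarks}

We have derived the expressive power of unsupervised tree boosting from the
factorization of a single local move, and found that trees with two splits
already generate dependence of every order. Like the original theorem, this is
an existence result. The number of trees in the construction grows exponentially
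with $d$, and we make no claim that forward-stagewise fitting finds such an
ensemble.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:jacobian}}

In Equation~\ref{eq:cdf}, the input of $\G_{A_k}$ lies in $A_{k+1}$, where that
move is affine by Equation~\ref{eq:move}. Thus $\G$ is affine on the leaf $A_R$,
with determinant
\[
\prod_{k=1}^{R-1}\frac{G(A_{k+1}\mid A_k)}{\mu(A_{k+1}\mid A_k)}
=\frac{G(A_R)}{\mu(A_R)} .
\]
This is the density of $G$ on $A_R$, so $\mu(\G(B\cap A_R))=G(B\cap A_R)$. Since
$\G$ is injective, summing over the leaves gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:hinge}}

We remove breakpoints one at a time, as in the univariate step of
\citet{awayama}. If $\phi$ has none, it is the identity. Otherwise let $c$ be a
breakpoint. The ratio of the left slope to the right slope of $h=h_{c,p}$ is
$p(1-c)/((1-p)c)$, which takes every positive value as $p$ ranges over $(0,1)$.
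Choose $p$ so that it equals the corresponding ratio for $\phi$ at $c$. Then
$\phi\circ h^{-1}$ has no break at $h(c)$, and so it has one breakpoint fewer
than $\phi$. As $\phi=(\phi\circ h^{-1})\circ h$, induction finishes the proof.
\qed

\subsection{Proof of Proposition \ref{prop:box}}

By Lemma~\ref{lem:hinge} and Equation~\ref{eq:hom}, $\M_j(\phi,H)\in\Gamma$
whenever $H=\Omega$, or $H=\{x_i\le a\}$ with $i\ne j$ and $0<a<1$. This covers
$m=0$. We proceed by induction on $m$, for all $j>m$ and all $\phi$ at once.

Let $m\ge1$, write $a=a_m$ and $b=b_m$, and let $S'$ be the set defined by the
first $m-1$ conditions of $S$. Put
\[
H=\{x_m\le a\},\qquad \Phi=\M_j(\phi,H),\qquad \Psi=\M_m(h_{b,a},S').
\]
We have just seen that $\Phi\in\Gamma$, and $\Psi\in\Gamma$ by the induction
hypothesis. Because $h_{b,a}(t)\le a$ exactly when $t\le b$,
\[
\Psi(x)\in H\quad\Longleftrightarrow\quad x\in H\cup S .
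\]
The map $\Phi$ changes only $x_j$, which $\Psi$ neither reads nor changes. Hence
$\Psi^{-1}\circ\Phi\circ\Psi=\M_j(\phi,H\cup S)$. The sets $H$ and $S$ are
disjoint, so undoing $\phi$ on $H$ leaves
\begin{equation}\label{eq:commutator}
\M_j(\phi,S)=\Phi^{-1}\circ\Psi^{-1}\circ\Phi\circ\Psi ,
\end{equation}
which belongs to $\Gamma$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{One large tree.} For $n\ge3$, grow a tree $T^{(n)}$ as follows. Cut
$\Omega$ into $n$ equal pieces in dimension $1$, using $n-1$ successive splits.
Keep the first and last pieces as leaves, and cut each of the others into $n$
equal pieces in dimension $2$. Continue in this way through dimension $d$,
always keeping the first and last pieces as leaves. Every point of
$(1/n,1-1/n]^d$ then lies in a leaf that is a cube of side $1/n$.

\medskip\noindent
\emph{Factorization.} Let $G\in\cP_{T^{(n)}}$. A node split in dimension $j$ has
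the form
\[
I_1\times\cdots\times I_{j-1}\times J\times(0,1]^{d-j},
\]
where each interval $I_i$ has both endpoints in $(0,1)$. Its local move is
$\M_j(\phi,S)$, where $S=\{x_i\in I_i \text{ for all } i<j\}$ and $\phi\in\PL$ is
the identity outside $J$. By Proposition~\ref{prop:box} every local move lies in
$\Gamma$, and hence so does $\G$. That is, $\G=\G_K\circ\cdots\circ\G_1$ with
each $\G_k$ elementary. By Section~\ref{sec:multi}, $\G_k$ is the tree-CDF of a
measure $G_k$ on a tree with at most $L$ leaves. Neutral splits of leaves bring
the number to exactly $L$ without changing $G_k$ or $\G_k$.
Lemma~\ref{lem:jacobian} now gives $G=G_1\oplus\cdots\oplus G_K$.

\medskip\noindent
\emph{Approximation.} It remains to find $n$ and $G\in\cP_{T^{(n)}}$ with
$\KL(F^*\|G)<\epsilon$, which is a standard histogram argument. Let $f_n(x)$ be
the average of $f$ over the leaf of $T^{(n)}$ containing $x$, and let
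$G^{(n)}\in\cP_{T^{(n)}}$ have density $g_n=(1-1/n)f_n+1/n$. Since $\log g_n$ is
constant on each leaf and $g_n\ge(1-1/n)f_n$, we have, with $0\log0=0$,
\begin{align*}
\KL(F^*\|G^{(n)})
&=\int f\log f\,d\mu-\int f_n\log g_n\,d\mu\\
&\le\int f\log f\,d\mu-\int f_n\log f_n\,d\mu-\log(1-1/n).
\end{align*}
The Lebesgue differentiation theorem \citep[Theorem~3.21]{folland} states that,
for almost every $x$, the averages of an integrable function over cubes that
contain $x$ and shrink to it converge to its value at $x$. Thus $f_n\to f$
almost everywhere. As $t\log t\ge-1$, Fatou's lemma gives
$\liminf_n\int f_n\log f_n\,d\mu\ge\int f\log f\,d\mu$. Therefore
$\KL(F^*\|G^{(n)})<\epsilon$ for all large $n$. \qed

\section{Sharpness of the Theorem}\label{app:sharp}

\subsection{Proof of Proposition \ref{prop:sharp}(i)}

Tree measures have bounded densities, so repeated use of
Lemma~\ref{lem:jacobian} in Equation~\ref{eq:ensemble} gives $F\le C\mu$ for a
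finite constant $C$. If $\KL(F^*\|F)<\infty$, then $F^*\ll F\ll\mu$ and
$\int f\log f\,d\mu\le\KL(F^*\|F)+\log C$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}(ii)}

A composition of two-leaf tree-CDFs acts on each coordinate separately, so $F$
is a product measure. Let $p=F(x_1\le1/2)$ and $q=F(x_2\le1/2)$. Take $F^*$ to
be uniform on $\{x_1,x_2\le1/2\}\cup\{x_1,x_2>1/2\}$. Jensen's inequality on
each of these two sets gives
\[
\KL(F^*\|F)\ge\frac12\log\frac{1/2}{pq}+\frac12\log\frac{1/2}{(1-p)(1-q)}
\ge\log2,
\]
because $p(1-p)q(1-q)\le1/16$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}(iii)}

Suppose $L\ge d+1$. Every local move has the form $\M_j(\phi,S)$ with
$S=\{a_i<x_i\le b_i\text{ for all }i\ne j\}$ and $0\le a_i<b_i\le1$. By
Lemmas~\ref{lem:jacobian} and~\ref{lem:hinge}, it suffices to factor this map
when $\phi$ is a hinge $h$. As in the supervised case, expand
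\[
\1_S=\prod_{i\ne j}\bigl(\1_{\{x_i\le b_i\}}-\1_{\{x_i\le a_i\}}\bigr)
=\sum_O\sigma_O\1_O ,
\]
where $\sigma_O=\pm1$ and each $O$ is a nonempty set of the form
$\{x_i\le c_i\text{ for all }i\ne j\}$. Exponents of $h$ add under composition,
so $\M_j(h,S)$ is the composition of the maps $\M_j(h^{\sigma_O},O)$. Each of
these is a tree-CDF with at most $d+1$ leaves: create $O$ by at most $d-1$
neutral splits, and then split it in dimension $j$.

Suppose $L\le d$. For a vertex $v\in\{0,1\}^d$ and a density $g$ that is
constant near $v$, write $g(v)$ for that constant. Along the branch leading to
the leaf at $v$, each affine piece used in Equation~\ref{eq:move} fixes $v$. By
the proof of Lemma~\ref{lem:jacobian}, the tree-CDF of a tree measure with
density $g_k$ thus agrees near $v$ with an affine map that fixes $v$ and has
determinant $g_k(v)$. Hence the density $g$ of an ensemble satisfies
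$g(v)=\prod_kg_k(v)$, and the quantity
\[
\Delta(g)=\sum_{v\in\{0,1\}^d}(-1)^{v_1+\cdots+v_d}\log g(v)
\]
equals $\sum_k\Delta(g_k)$. A tree with at most $d$ leaves has a dimension in
which it never splits, so $\Delta(g_k)=0$ for every $k$, and $\Delta(g)=0$. But
the tree measure with density proportional to $1+\1_{(0,1/2]^d}$ has
$\Delta=\log2$. \qed

\end{document}
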